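# A Short Proof of Strong Convergence for the Two-Operator Split Common Fixed Point Problem in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

Hong and Huang proved the strong convergence of a Halpern-type algorithm for the two-operator split common fixed point problem (two-operator SCFP) with firmly nonexpansive mappings, assuming that a solution exists. This paper gives a short, self-contained proof of their theorem under their parameter conditions and under somewhat weaker ones. The proof uses one recursive inequality and one weak cluster point. It needs no case distinction, no preliminary bound on the iterates, and no property of the metric projection: the existence of the solution nearest to the anchor is part of the conclusion. Two exactly computed examples show the limits of the weaker conditions.

## 1. Introduction

In what follows, $\mathscr H$, $\mathscr H_1$, and $\mathscr H_2$ are real Hilbert spaces, $I$ is the identity, and $\mathrm{Fix}(S)$ is the fixed point set of a mapping $S$. Strong and weak convergence are written $\to$ and $\rightharpoonup$. If a set $C$ has exactly one point nearest to $u$, that point is denoted by $P_Cu$.

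Many fixed point algorithms, including the proximal point algorithm of Martinet [1] and Rockafellar [2], converge only weakly in general. A standard remedy, due to Halpern [3], is to average each new iterate with a fixed anchor $u$; see also [4, 5].

The same issue arises for split problems. Given a bounded linear operator $A:\mathscr H_1\to\mathscr H_2$ and closed convex sets $C$ and $Q$, the split feasibility problem (SFP) of Censor and Elfving [6] asks for $x\in C$ with $Ax\in Q$. Censor and Segal [7] replaced these sets by fixed point sets; see also [8, 9]. For self-mappings $S$ of $\mathscr H_1$ and $T$ of $\mathscr H_2$, the two-operator SCFP asks for a point of

$$\Omega=\{x\in\mathscr H_1: Sx=x,\ TAx=Ax\}. \tag{1}$$

Hong and Huang [10] studied the following algorithm, with arbitrary $u,x_1\in\mathscr H_1$:

$$\begin{aligned} y_n&=x_n-\gamma A^*(I-T)Ax_n,\\ x_{n+1}&=a_nu+(1-a_n)\left[b_nx_n+(1-b_n)Sy_n\right]. \end{aligned}\tag{2}$$

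Their main result [10, Theorem 7] states that $x_n\to P_\Omega u$ if $S$ and $T$ are firmly nonexpansive, $\Omega\neq\varnothing$, $\gamma\in(0,1/\|A\|^2)$, and $\{a_n\},\{b_n\}\subset(0,1]$ satisfy

(i) $a_n\to0$ and $\sum_n a_n=\infty$;

(ii) $\liminf_n b_n(1-b_n)>0$.

Their proof imports two results on a composite operator from [11] and bounds the iterates by induction. It then treats two cases, using the lemmas of Xu [5] and Maingé [12]. Related proofs by Sipoş [13] and by Colao and Foglia [14] also rely on Maingé's lemma. One can shorten the text by quoting a convergence theorem for averaged mappings, such as [15] when $b_n$ is constant, or a lemma that packages the two cases [16]. The work then lies in the quoted result.

The shortest complete argument known to us avoids the two cases. It places the residual, divided by $a_n$, in the perturbation term of Xu's lemma and follows a subsequence along which that term tends to its upper limit. We recall this device from the literature on split problems, in particular Wang and Xu [17], and have not traced its first appearance. That argument still has to construct $P_\Omega u$, invoke its variational inequality, bound the iterates, and compare consecutive iterates.

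The proof below removes these four steps. Its main result is the following.

*Let $S$ and $T$ be firmly nonexpansive and $\Omega\ne\varnothing$. Suppose that $\gamma>0$, $\gamma\|A\|^2<2$, $a_n\in(0,1]$, $b_n\in[0,1]$, $\sum_n a_n=\infty$, and $(1-b_n)/a_n\to\infty$. Then $P_\Omega u$ exists, and the sequence (2) converges strongly to it.*

This contains the theorem of Hong and Huang. We combine the device above with a second known one: keeping the negative term in the identity for the squared norm of a convex combination, as Saejung [18] does in CAT(0) spaces. Our contribution is the observation that the two together produce a quantity $q_n$ that is a sum of nonnegative terms and involves no solution of the problem. Its lower limit both controls the iterates and locates their limit. The wider parameter range is a by-product, for which we claim no priority; an analogous ratio condition appears in [14]. Section 4 examines this range.

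## 2. Preliminaries

A mapping $S:\mathscr H\to\mathscr H$ is *firmly nonexpansive* if

$$\|Sx-Sy\|^2\le\langle x-y,Sx-Sy\rangle,\qquad x,y\in\mathscr H. \tag{3}$$

With $F=I-S$, this says that $\langle Sx-Sy,Fx-Fy\rangle\ge0$. That condition is symmetric in $S$ and $F$, so

$$\|Fx-Fy\|^2\le\langle x-y,Fx-Fy\rangle,\qquad x,y\in\mathscr H. \tag{4}$$

Expanding the squares shows that, for $t\in[0,1]$,

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2. \tag{5}$$

The main proof takes only four textbook facts for granted. Bounded sequences in $\mathscr H$ have weakly convergent subsequences, weakly convergent sequences are bounded, the norm is weakly lower semicontinuous, and bounded linear operators preserve weak convergence.

The next two lemmas are classical. They are a special case of the demiclosedness principle [19] and a form of Xu's lemma [5]. We prove both so that nothing is hidden in them.

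**Lemma 1.** *If $S$ is firmly nonexpansive, $v_k\rightharpoonup v$, and $(I-S)v_k\to0$, then $Sv=v$.*

*Proof.* By (4), $\|Fv_k-Fv\|^2\le\langle v_k-v,Fv_k\rangle-\langle v_k-v,Fv\rangle$. The left side tends to $\|Fv\|^2$, and both terms on the right tend to $0$. □

**Lemma 2.** *Let $a_n\in[0,1]$ with $\sum_n a_n=\infty$. If real sequences satisfy $s_{n+1}\le(1-a_n)s_n+a_nt_n$ for all $n$, then $\limsup_n s_n\le\limsup_n t_n$ in $[-\infty,\infty]$.*

*Proof.* Let $c>\limsup_n t_n$ be real. From some index $N$ on, $s_{n+1}-c\le(1-a_n)(s_n-c)$. Hence $s_{n+1}-c\le(s_N-c)\prod_{k=N}^n(1-a_k)$. The product tends to $0$ because $1-a_k\le e^{-a_k}$, so $\limsup_n s_n\le c$. □

## 3. Main Theorems

In this section $A:\mathscr H_1\to\mathscr H_2$ is bounded and linear, and $u,x_1\in\mathscr H_1$ are arbitrary.

**Theorem 3.** *Let $S:\mathscr H_1\to\mathscr H_1$ and $T:\mathscr H_2\to\mathscr H_2$ be firmly nonexpansive, and let the set $\Omega$ in (1) be nonempty. Suppose that $\gamma>0$, $\gamma\|A\|^2<2$, and that $\{a_n\}\subset(0,1]$ and $\{b_n\}\subset[0,1]$ satisfy*

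(a) $\sum_n a_n=\infty$;

(b) $(1-b_n)/a_n\to\infty$.

*Then $\Omega$ has a unique point $P_\Omega u$ nearest to $u$, and the sequence $\{x_n\}$ defined by (2) converges strongly to it.*

*Proof.* Put $\kappa=\gamma(2-\gamma\|A\|^2)>0$ and

$$e_n=(I-T)Ax_n,\qquad f_n=(I-S)y_n,\qquad w_n=b_nx_n+(1-b_n)Sy_n .$$

Define

$$r_n=\kappa\|e_n\|^2+\|f_n\|^2,\qquad q_n=\|w_n-u\|^2+\frac{1-b_n}{a_n}\,r_n,\qquad \ell=\liminf_{n\to\infty}q_n. \tag{6}$$

Let $p$ be any point of $\Omega$. By (4), $\|e_n\|^2\le\langle Ax_n-Ap,e_n\rangle$ and $\|f_n\|^2\le\langle y_n-p,f_n\rangle$. Since $y_n=x_n-\gamma A^*e_n$ and $Sy_n=y_n-f_n$, expanding the squares gives

$$\|y_n-p\|^2\le\|x_n-p\|^2-\kappa\|e_n\|^2,\qquad \|Sy_n-p\|^2\le\|y_n-p\|^2-\|f_n\|^2. \tag{7}$$

Thus $\|w_n-p\|^2\le\|x_n-p\|^2-(1-b_n)r_n$ by convexity of $\|\cdot\|^2$. Now (5) yields

$$\begin{aligned} \|x_{n+1}-p\|^2&=a_n\|u-p\|^2+(1-a_n)\|w_n-p\|^2-a_n(1-a_n)\|w_n-u\|^2\\ &\le(1-a_n)\|x_n-p\|^2+a_n\left[\|u-p\|^2-(1-a_n)q_n\right]. \end{aligned}\tag{8}$$

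Condition (b) forces $a_n\to0$, so Lemma 2 gives

$$\limsup_{n\to\infty}\|x_n-p\|^2\le\|u-p\|^2-\ell\qquad\text{for every }p\in\Omega. \tag{9}$$

In particular, $\ell<\infty$. We now find a point of $\Omega$ at which the right side of (9) is at most $0$.

Choose a subsequence with $q_{n_k}\to\ell$. By (6) and (b), $\{w_{n_k}\}$ is bounded, $e_{n_k}\to0$, and $f_{n_k}\to0$. After passing to a further subsequence, $w_{n_k}\rightharpoonup z$ for some $z$, and

$$\|u-z\|^2\le\liminf_{k\to\infty}\|u-w_{n_k}\|^2\le\ell. \tag{10}$$

The differences $x_n-w_n=(1-b_n)(\gamma A^*e_n+f_n)$ and $x_n-y_n=\gamma A^*e_n$ tend to $0$ along this subsequence. Hence $y_{n_k}\rightharpoonup z$ and $Ax_{n_k}\rightharpoonup Az$. Lemma 1, applied to $S$ and to $T$, shows that $z\in\Omega$.

Taking $p=z$ in (9) and using (10), we obtain $x_n\to z$. For arbitrary $p\in\Omega$, (9) and (10) then give $\|z-p\|^2+\|u-z\|^2\le\|u-p\|^2$. Therefore $z$ is the unique point of $\Omega$ nearest to $u$. □

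For $u=0$, the limit is the solution of least norm.

*Remark 4.* The shortest earlier argument described in Section 1 fixes $p=P_\Omega u$. In our notation, it applies Xu's lemma with

$$t_n=2\langle u-p,x_{n+1}-p\rangle-(1-a_n)\frac{1-b_n}{a_n}\,r_n .$$

It shares with our proof the estimates (7), the two lemmas, and the extraction of a subsequence. Its four additional steps disappear for the following reasons.

1. It constructs $p$ beforehand, from the closedness and convexity of $\Omega$. Here $q_n$ does not depend on $p$, so (9) holds for all solutions at once and the limit can be chosen afterwards.
2. It uses the variational inequality $\langle u-p,z-p\rangle\le0$ for $z\in\Omega$. Here no such inner product occurs, and (10) suffices.
3. It bounds $\{x_n\}$ by a separate induction, because the inner product in $t_n$ has no sign and no evident bound. Here a bound on $q_{n_k}$ already bounds $w_{n_k}$.
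4. It proves $x_{n_k+1}-x_{n_k}\to0$, because $t_n$ involves two consecutive iterates. Here $q_n$ involves only one.

**Corollary 5** (Hong and Huang [10, Theorem 7]). *Let $S$ and $T$ be firmly nonexpansive and $\Omega\neq\varnothing$. Let $\gamma\in(0,1/\|A\|^2)$, and let $\{a_n\},\{b_n\}\subset(0,1]$ satisfy (i) and (ii) of Section 1. Then the sequence (2) converges strongly to $P_\Omega u$.*

*Proof.* By (ii), there is $c>0$ with $1-b_n\ge b_n(1-b_n)\ge c$ for all large $n$. Together with (i), this gives (a) and (b). □

The applications in [10] follow from two standard facts [20]. The projection onto a nonempty closed convex set $C$ is firmly nonexpansive, with fixed point set $C$. For a maximal monotone operator $M$ and $\alpha>0$, the resolvent $J_\alpha^M=(I+\alpha M)^{-1}$ is everywhere defined, single-valued, and firmly nonexpansive, with fixed point set $M^{-1}0$.

**Corollary 6.** *Let $C\subset\mathscr H_1$ and $Q\subset\mathscr H_2$ be closed and convex, with $\Omega=C\cap A^{-1}(Q)\ne\varnothing$. Let $\gamma$, $\{a_n\}$, and $\{b_n\}$ be as in Theorem 3. Then (2), with $S=P_C$ and $T=P_Q$, converges strongly to $P_\Omega u$.*

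*Proof.* These mappings are firmly nonexpansive, and the set (1) is $C\cap A^{-1}(Q)$. Apply Theorem 3. □

**Corollary 7.** *Let $M$ and $N$ be maximal monotone on $\mathscr H_1$ and $\mathscr H_2$, with $\Omega=\{x:0\in Mx,\ 0\in N(Ax)\}\neq\varnothing$. Let $\alpha,\beta>0$, and let $\gamma$, $\{a_n\}$, and $\{b_n\}$ be as in Theorem 3. Then (2), with $S=J_\alpha^M$ and $T=J_\beta^N$, converges strongly to $P_\Omega u$. In particular, if $\mathscr H_1=\mathscr H_2$, $A=I$, and $N=M$, the limit is $P_{M^{-1}0}u$.*

*Proof.* The resolvents are firmly nonexpansive, and the set (1) is the stated $\Omega$. Apply Theorem 3. □

## 4. Numerical Results

The iterates in the following two examples can be computed exactly. In both, $\mathscr H_1=\mathscr H_2=\mathbb R$, $A=I$, $u=1$, and $x_1$ is arbitrary. One of $S$ and $T$ is the identity and the other is the zero mapping, so both are firmly nonexpansive and $\Omega=\{0\}$.

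*Example 8.* Condition (b) cannot be replaced by a fixed eventual lower bound on $(1-b_n)/a_n$, however large. Fix a positive integer $K$ and take

$$S=0,\quad T=I,\quad \gamma=1,\quad a_n=\frac1{n+1},\quad b_n=\max\left\{0,1-\frac Kn\right\}.$$

For $n\ge K$ we have $(1-b_n)/a_n>K$, and (2) becomes

$$(n+1)x_{n+1}=1+(n-K)x_n. \tag{11}$$

By induction, $x_n=1/(K+1)$ for all $n>K$. The sequence does not approach $\Omega$.

*Example 9.* Theorem 3 fails if $\gamma\|A\|^2=2$ is allowed. Take

$$S=I,\quad T=0,\quad \gamma=2,\quad b_n=0,\quad a_{2k-1}=\frac1{4k-3},\quad a_{2k}=\frac3{4k}.$$

Conditions (a) and (b) hold, and (2) becomes $x_{n+1}=a_n-(1-a_n)x_n$. Thus $x_2=1$ and $x_3=1/2$. Whenever $x_{2k+1}=1/2$,

$$x_{2k+2}=\frac{1-2k}{4k+1},\qquad x_{2k+3}=\frac{3+(2k-1)}{4k+4}=\frac12. \tag{12}$$

Hence $x_{2k+1}=1/2$ for every $k\ge1$, while $x_{2k}\to-1/2$. The sequence diverges.
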